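\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\NC}{\textsf{NC}}
\renewcommand{\L}{\textsf{L}}
\newcommand{\NL}{\textsf{NL}}
\renewcommand{\P}{\textsf{P}}
\newcommand{\MPC}{\textsf{MPC}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\acc}{acc}

\title{A Direct Reduction from Logarithmic Space\\ to One Cycle vs.\ Two Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many lower bounds for the \emph{Massively Parallel Computation} (MPC) model rest on the conjecture that one cycle
cannot be told apart from two cycles in a sublogarithmic number of rounds. Nanongkai and Scquizzato showed that this
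conjecture is equivalent to $\L \nsubseteq \MPC(o(\log N))$, when the total memory is polynomial and algorithms are
required to work with local memory $O(N^\delta)$ for every constant $\delta>0$. Their proof goes through the
$\L$-completeness of a path ordering problem and a simulation of logarithmic-depth circuits.

We give a short, self-contained proof of the equivalence, in the same setting, that uses neither.
\begin{itemize}
\item An explicit formula turns a log-space computation into a graph that is one cycle if the computation accepts and
two cycles if it rejects. Each edge depends on at most two input bits, so an MPC algorithm builds the graph just by
broadcasting the input.
\item The two cycles have equal length. The equivalence therefore holds for the usual problem of one $n$-cycle vs.\
two $n/2$-cycles, whereas the earlier reduction produces cycles of arbitrary lengths.
\end{itemize}
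A separate short argument, again in the same setting, recovers the accompanying statements about arbitrary $\L$-hard
and $\NL$-hard problems.
\end{abstract}

\section{Introduction}

In the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,GSZ11}, an input of size $N$ is spread over many
machines, each too small to hold it, and the cost of an algorithm is its number of communication rounds. Many basic
graph problems can be solved in $O(\log N)$ rounds, and for several of them nothing faster is known. Matching lower
bounds appear to be out of reach: with polynomially many machines, a super-constant lower bound for a problem in $\P$
would separate $\NC^1$ from $\P$~\cite{RVW18}.

Lower bounds are therefore usually conditional. The standard assumption is the \emph{one cycle vs.\ two cycles
conjecture}, according to which $o(\log n)$ rounds do not suffice to distinguish an undirected cycle of length $n$ from
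two disjoint cycles of length $n/2$ (see, e.g., \cite{YV18,ASZ19,BDELM19,CC21}). Nanongkai and Scquizzato~\cite{NS20}
gave strong evidence for it. Allowing the two cycles to have arbitrary lengths, they proved that the conjecture is
equivalent to $\L \nsubseteq \MPC(o(\log N))$. A fast algorithm for this one problem would thus give a fast algorithm
for everything computable in logarithmic space. Our purpose is to prove this theorem directly from the definition
of $\L$.

\subsection{Summary of Contributions}

As in~\cite{NS20}, the total memory may be any polynomial, and the exponent of the local memory is a parameter chosen
by whoever calls the algorithm. Section~\ref{sec:model} makes both conventions precise. Under them we obtain the
following.

\begin{enumerate}
\item {\bf A direct proof.} The one cycle vs.\ two cycles problem is in $\MPC(o(\log N))$ if and only if
$\L \subseteq \MPC(o(\log N))$ (Theorem~\ref{thm:main}). We arrange the configurations of a log-space machine into two
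trees of equal size, replace each tree by a cycle, and reconnect two edges. The whole proof is in
Section~\ref{sec:main}, and it invokes no earlier theorem.

\item {\bf Equal lengths.} The same proof covers the promise that both cycles have length $n/2$. In particular, the
equal-length and arbitrary-length forms of the conjecture are equivalent.

\item {\bf Other hard problems.} If some $\L$-hard language is in $\MPC(o(\log N))$, then all of $\L$ is, and if in
addition some $\NL$-hard language is, then all of $\NL$ is (Theorems~\ref{thm:L} and~\ref{thm:NL}). These statements
are from~\cite{NS20}, and we prove them for completeness. Circuits enter only here, because they occur in the
definition of $\L$-hardness.
\end{enumerate}

All three results also hold with $O(f(N))$ rounds in place of $o(\log N)$, for any nondecreasing $f\ge 1$ with
$f(N^2)=O(f(N))$. We do not revisit the reductions between specific graph problems in~\cite[Section~4]{NS20}.

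\subsection{Related Work}

The proof in~\cite{NS20} has four parts.\footnote{Our comparisons and statement numbers refer to the arXiv version
of~\cite{NS20}.} It starts from Etessami's theorem that deciding the order of two vertices on a directed path is
$\L$-complete~\cite{Ete97}. It reduces that problem to one cycle vs.\ two cycles. It executes the reductions through
the simulation of $\NC^1$ by Frei and Wada~\cite{FW19}, which rests on Barrington's theorem~\cite{Bar89}. Finally, it
places the cycle problem in $\L$ by Reingold's theorem~\cite{Rei08}.

Two of these parts can be lightened by known means. Walking around a cycle replaces Reingold's theorem, and the
circuit simulation of Roughgarden et al.~\cite{RVW18} replaces that of Frei and Wada. The result is the simplest
earlier proof we know of. It still needs the hardness of path ordering, a second reduction, and a circuit simulation,
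and it does not control the lengths of the cycles.

Our tools are classical. Turning a forest into cycles is the Euler tour technique~\cite{TV85}. Cook and
McKenzie~\cite{CM87} used it to show that connectivity of disjoint unions of cycles is $\L$-complete; as noted
in~\cite{NS20}, their reductions give one cycle or three. The permutation in Lemma~\ref{lem:tour} is a padded form of
their tour, and of the tour by which Lange, McKenzie, and Tapp~\cite{LMT00} make space-bounded computation reversible.
Our final reconnection of two edges is a close relative of the one in~\cite[Appendix~A.1]{NS20}. Broadcast trees are
standard in the MPC model~\cite{GSZ11}, and Lemma~\ref{lem:nc} adapts the simulation of~\cite{RVW18} to oracle gates.

What we add is the way these tools are combined. We apply the tour to two mirror copies of the computation, which
makes the lengths equal. We also give every node a slot for every other node, so that no neighbor lists have to be
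computed and there is no circuit left to simulate. We are not aware of an earlier proof of the equal-length case.

\section{Preliminaries}

\subsection{The MPC Model}\label{sec:model}

There are polynomially many machines, each with a local memory of $O(N^\delta)$ words of $\Theta(\log N)$ bits. In a
round, every machine computes within its memory and then sends and receives $O(N^\delta)$ words. Algorithms are
uniform: all machines run one program, and each knows $N$ and its own number. The input $x\in\{0,1\}^N$ is given as
pairs $(i,x_i)$, distributed arbitrarily. A graph is given by its list of edges.\footnote{If the edges come unnumbered,
take as the input string the concatenation of the initial memories, with unused words marked as blank. It has
polynomial length, and every machine knows which part it holds. In $O(1)$ rounds each word can be moved to a machine
of its own and split into numbered bits.} All results may be read either for deterministic algorithms throughout or for
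bounded-error randomized algorithms throughout.

\begin{definition}\label{def:mpc}
A \emph{round budget} $\R$ is either $o(\log N)$, or $O(f(N))$ for a nondecreasing function $f\geq 1$ with
$f(N^2)=O(f(N))$. A language or promise problem is in $\MPC(\R)$ if, for every constant $\delta\in(0,1)$, it has an
algorithm with local memory $O(N^\delta)$, polynomial total memory, and a number of rounds in $\R$.
\end{definition}

The quantifier on $\delta$ expresses the convention of~\cite[Section~2.1]{NS20} that the user selects the memory
exponent. To \emph{call} an algorithm on an instance of size at most $N^c$, we run it with exponent $\delta/c$ on fresh
machines. The local memory is then $O(N^\delta)$, and the number of rounds, as a function of $N$, is still in $\R$.
Polynomially many calls can run side by side.

Accordingly, the one cycle vs.\ two cycles conjecture means here that the problem is not in $\MPC(o(\log N))$. The
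conjecture is also stated in a formally stronger way, which excludes an algorithm even for a single exponent
$\delta<1$~\cite{CC21}. Neither our proof nor that of~\cite{NS20} derives this form from
$\L\nsubseteq\MPC(o(\log N))$.

Two more points concern the comparison with~\cite[Theorems~2 and~3]{NS20}. First, those theorems assume that
$\Omega(N^{2\delta})$ total memory is available. We allow any polynomial, as the conjectures of~\cite{NS20} do, since
in either proof the output of a reduction has to be stored. Second, they are stated for an arbitrary function $f$.
Reductions enlarge the input, so for a general nondecreasing $f\ge1$ the argument of~\cite{NS20}, like ours, gives
$O(f(N^{c}))$ rounds for a constant $c$. Our condition on $f$ serves only to rewrite this as
$O(f(N))$.\footnote{Some condition is needed. Let $f(N)$ be $\log N$ for even $N$ and $1$ for odd $N$. Every language in
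$\L$ can be decided in $O(\log N)$ rounds, so an $\L$-complete language whose words all have even length can be decided
in $O(f(N))$ rounds. If the same followed for all of $\L$, then padding to odd length would give constant-round
algorithms for all of $\L$.}

\subsection{Space and Circuit Complexity Background}

The classes $\L$ and $\NL$ consist of the languages decided by deterministic and nondeterministic Turing machines,
respectively, that have a read-only input tape and $O(\log N)$ cells of work tape. The remaining definitions are used
only in Section~\ref{sec:classes}.

\begin{definition}[\cite{Coo85}]
Consider circuits with AND, OR, and NOT gates of fan-in at most two, and with \emph{oracle gates} of any fan-in that
test whether their input string is in a language $B$. A gate of fan-in $k\ge1$ has \emph{weight}
$\lceil\log_2(k+1)\rceil$. A language is \emph{$\NC^1$ reducible} to $B$ if it is decided by a logspace-uniform family
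of such circuits, of polynomial size, in which every path has total weight $O(\log N)$.
\end{definition}

A language is \emph{$\L$-hard} if every language in $\L$ is $\NC^1$ reducible to it. It is \emph{$\NL$-hard} if every
language in $\NL$ has a log-space many-one reduction to it. A hard language is \emph{complete} if it belongs to the
class in question.

\section{From Logarithmic Space to Cycles}\label{sec:main}

In this section we prove the main theorem. We begin with two elementary tools.

\subsection{Broadcasts and Tours}

\begin{lemma}\label{lem:fetch}
Suppose that the machines hold a string $y$ of length $N^{O(1)}$, and that each machine $j\le N^{O(1)}$ requests a set
$I_j$ of $O(N^\delta)$ positions, computable from $N$ and $j$ within one local memory. Then all requested bits can be
delivered in $O(1)$ rounds, with local memory $O(N^\delta)$ and polynomial total memory.
\end{lemma}

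\begin{proof}
Give each pair $(i,j)$ a fresh machine. Broadcast $y_i$ to all the machines $(i,\cdot)$ along a tree of fresh machines,
of degree $\lceil N^\delta\rceil$ and hence of constant depth. Machine $(i,j)$ forwards $(i,y_i)$ to machine $j$ if
$i\in I_j$.
\end{proof}

\begin{lemma}\label{lem:tour}
Let $F$ be an undirected forest with node set $\Z_K$, the integers modulo $K$. Then
\begin{equation}\label{eq:pi}
\pi(u,v)=\begin{cases}(v,\,u+1)&\text{if $\{u,v\}$ is an edge of $F$,}\\ (u,\,v+1)&\text{otherwise}\end{cases}
\end{equation}
is a permutation of $\Z_K\times\Z_K$. Its cycles are the sets $S\times\Z_K$, where $S$ is the node set of a tree of $F$.
\end{lemma}

\begin{proof}
Add the edges of $F$ one at a time. With no edges, the cycles are the rows $\{u\}\times\Z_K$. A new edge $\{u,v\}$ joins
two different trees, so by induction $(u,v)$ and $(v,u)$ lie on different cycles. Its only effect on $\pi$ is to
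exchange the images of these two points, and this merges their cycles.
\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{pro:red}
Let $A\in\L$. For every $N$ there is an $n=N^{O(1)}$, and for every $x\in\{0,1\}^N$ there is an undirected graph $G_x$
with $n$ vertices and edges $e_1,\dots,e_n$, such that the following hold.
\begin{enumerate}
\item[(a)] $G_x$ is one cycle of length $n$ if $x\in A$, and two disjoint cycles of length $n/2$ otherwise.
\item[(b)] Each edge $e_p$ is a function of at most two bits of $x$. Their positions and the function can be computed
from $N$ and $p$ in space $O(\log N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a log-space machine deciding $A$. Let $C$ be the set of all its configurations (state, head positions, and work
tape contents) within the space bound for length $N$, and let $T=|C|=N^{O(1)}$. The machine halts within $T$ steps from
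its initial configuration $c_0$. Let $\nxt_x(c)$ be the configuration that follows $c$ on input $x$; if $c$ is halting,
or the step would leave $C$, put $\nxt_x(c)=c$. Let $\acc(c)$ be $1$ if $c$ is accepting and $0$ otherwise.

\medskip\noindent\emph{Step 1: two trees of equal size.}
The forest $F$ has two roots $r_0,r_1$, and a node $(c,t,z)$ for every $c\in C$, $0\le t\le T$, and $z\in\{0,1\}$.
Parents are given by
\[
(c,t,z)\mapsto(\nxt_x(c),\,t+1,\,z)\quad\text{for $t<T$},\qquad\qquad (c,T,z)\mapsto r_{z\oplus\acc(c)}.
\]
Since $t$ increases, every node leads to a root, so $F$ consists of two trees. The nodes $(c,t,0)$ and $(c,t,1)$ always
lead to different roots, so each tree contains half of the $K=2T(T+1)+2$ nodes. The node $s=(c_0,0,0)$ is in the tree
of $r_1$ if $x\in A$, and in the tree of $r_0$ otherwise.

\medskip\noindent\emph{Step 2: two cycles of equal length.}
Identify the nodes with $\Z_K$, listing the roots first and then the triples in lexicographic order. Let $n=K^2$. By
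Lemma~\ref{lem:tour}, the permutation $\pi$ in~\eqref{eq:pi} has two cycles, each of length $n/2$. The points $a=(s,s)$
and $b=(r_0,r_0)$ lie on different cycles exactly when $x\in A$.

\medskip\noindent\emph{Step 3: reconnecting two edges.}
The graph $G_x$ has vertex set $\Z_K\times\Z_K$, numbered lexicographically, and edges
\[
e_a=\{a,b\},\qquad e_b=\{\pi(a),\pi(b)\},\qquad e_p=\{p,\pi(p)\}\quad\text{for $p\ne a,b$}.
\]
Deleting the arcs $a\to\pi(a)$ and $b\to\pi(b)$ cuts the cycle or cycles of $\pi$ through $a$ and $b$ into two disjoint
paths. These start at $\pi(a)$ and $\pi(b)$ and end, in some order, at $a$ and $b$. The edge $e_b$ joins the two starts
and $e_a$ joins the two ends, so the paths close up into a single cycle. If $x\in A$, this cycle contains all $n$
vertices. Otherwise it contains $n/2$ of them, and the other cycle of $\pi$ is untouched. This proves~(a).

For (b), note that $\pi(a)=(s,s+1)$ and $\pi(b)=(r_0,r_0+1)$, so $e_a$ and $e_b$ do not depend on $x$. For any other
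$p=(u,v)$, we only need to know whether one of $u,v$ is the parent of the other. This is decided by decoding $u$ and
$v$ and simulating at most one step from each, which takes space $O(\log N)$ and reads only the input bits scanned in
their configurations.
\end{proof}

\subsection{Equivalence of the Conjectures}

\begin{theorem}\label{thm:main}
Let $\R$ be a round budget, such as $o(\log N)$, and let $\MPC(\R)$ be as in Definition~\ref{def:mpc}. The following
are equivalent.
\begin{enumerate}
\item[(i)] $\L\subseteq\MPC(\R)$.
\item[(ii)] Distinguishing one cycle from two cycles of arbitrary lengths is in $\MPC(\R)$.
\item[(iii)] Distinguishing one cycle of length $n$ from two cycles of length $n/2$ is in $\MPC(\R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Given a list of $n$ edges, check that every vertex has degree two. Then walk from some vertex,
always leaving by the edge not just used, and accept if the first return to that vertex takes $n$ steps. This needs a
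constant number of pointers and counters, so it decides a language $W\in\L$. An algorithm for $W$ solves the problem
in~(ii).

(ii)$\Rightarrow$(iii). The second problem is a special case of the first.

(iii)$\Rightarrow$(i). Let $A\in\L$. On input $x$, call the algorithm of~(iii) on the graph $G_x$ of
Proposition~\ref{pro:red}, and accept if it reports one cycle. This is correct by~(a). To set up the call, assign to
each of its machines a block of $O(N^\delta)$ edge indices. By~(b) and Lemma~\ref{lem:fetch}, in $O(1)$ rounds the
machine obtains the input bits on which these edges depend, and it computes the edges locally.
\end{proof}

This completes the proof of the main theorem. The reduction is deterministic and makes a single call, so it preserves
the error probability of a randomized algorithm.

\paragraph{Why Step 3 reverses a path.}
Step 3 joins start to start and end to end, and so destroys the orientation provided by $\pi$. Some such step is
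unavoidable unless all of $\L$ has constant-round algorithms, because the oriented problem is easy. If a permutation of
$\{1,\dots,n\}$ has $k$ cycles, then $n-k$ has the same parity as its number of inversions. The inversions can be
counted in $O(1)$ rounds, with one machine for each pair of points and a summation tree.

\section{Reductions and Equivalences for Hard Problems}\label{sec:classes}

In this section we pass from the cycle problem to arbitrary hard problems. Theorem~\ref{thm:main} does not depend on
anything below.

\subsection{Problems Hard for \textsf{L}}

\begin{lemma}\label{lem:nc}
Let $\R$ be a round budget. If $A$ is $\NC^1$ reducible to a language $B\in\MPC(\R)$, then $A\in\MPC(\R)$.
\end{lemma}

\begin{proof}
Running an MPC algorithm for $B$ sequentially decides $B$ on $k$ bits in space $O(k^d)$, for some constant $d$. Given
$\delta$, put $\ell=\lceil\eta\log_2N\rceil+2$, where $\eta>0$ is a small constant.

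The \emph{height} of a gate of the reduction is the largest weight of a path ending at it; inputs have height $0$. A
path is specified backwards by the wire taken at each gate, which is $O(\log N)$ bits in all. Heights can therefore be
computed in logarithmic space. We proceed in $O(1)$ stages, where stage $j$ evaluates the gates with height in
$((j-1)\ell,\,j\ell]$.

A gate of this stage with weight above $\ell$ is an oracle gate whose inputs all have height below $(j-1)\ell$, and so
are known. Evaluate these gates first, by parallel calls to the algorithm for $B$. Lemma~\ref{lem:fetch} supplies
their inputs.

Unfold each remaining gate of the stage backwards into a tree, stopping at known values. On any branch, the last
unknown gate has weight at most $\ell$. The other unknown gates have total weight below $\ell$, since all these gates
belong to stage $j$. Thus the product of the fan-ins along any branch is at most $4^\ell$, and the tree has at most
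$4^\ell$ leaves. One machine fetches the leaves by Lemma~\ref{lem:fetch} and evaluates the tree, spending space
$O(2^{d\ell})$ on each oracle gate. For small enough $\eta$ this fits in memory $O(N^\delta)$.

Each stage takes one batch of calls and $O(1)$ further rounds. In the randomized case, replace each of the polynomially
many evaluations of $B$ by the majority of $O(\log N)$ independent ones, and apply a union bound.
\end{proof}

\begin{theorem}\label{thm:L}
For every round budget $\R$, the conditions of Theorem~\ref{thm:main} hold if and only if $\MPC(\R)$ contains an
$\L$-hard language. Hence $\MPC(\R)$ contains every $\L$-complete language as soon as it contains one.
\end{theorem}

\begin{proof}
If $\MPC(\R)$ contains an $\L$-hard language, it contains $\L$ by Lemma~\ref{lem:nc}. Conversely, if it contains $\L$,
it contains the language $W$ from the proof of Theorem~\ref{thm:main}. This language is $\L$-hard: by
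Proposition~\ref{pro:red}, a logspace-uniform circuit of constant depth outputs the edge list of $G_x$, and one oracle
gate for $W$ then decides whether $x\in A$.
\end{proof}

\subsection{Problems Hard for \textsf{NL}}

\begin{theorem}\label{thm:NL}
For every round budget $\R$, we have $\NL\subseteq\MPC(\R)$ if and only if $\MPC(\R)$ contains an $\L$-hard language
and an $\NL$-hard language. Hence, if $\MPC(\R)$ contains an $\L$-hard language, it contains every $\NL$-complete
language as soon as it contains one.
\end{theorem}

\begin{proof}
For the forward direction take $W$ and any $\NL$-complete language. For the converse, Theorem~\ref{thm:L} gives
$\L\subseteq\MPC(\R)$. Let $A\in\NL$, and let $g$ be a log-space reduction from $A$ to an $\NL$-hard language
$B\in\MPC(\R)$. The languages
\[
\{(x,i): |g(x)|=i\}\qquad\text{and}\qquad\{(x,i): i\le|g(x)|\text{ and }g(x)_i=1\}
\]
are in $\L$. Call their algorithms in parallel for all the polynomially many possible values of $i$, copying $x$ by
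Lemma~\ref{lem:fetch}. This yields the bits of $g(x)$ and its length. Broadcast the length, and call the algorithm for
$B$ on $g(x)$.
\end{proof}

\section{Open Problems}

An algorithm for one cycle vs.\ two cycles with a single memory exponent $\gamma$ gives, through
Proposition~\ref{pro:red}, an algorithm for $A\in\L$ with exponent $c\gamma$, where $c$ depends only on $A$. This says
nothing when $c\gamma\ge1$. Does a sublogarithmic algorithm for one exponent $\gamma<1$ imply one for every exponent?

The reduction also uses a large polynomial amount of total memory. As in~\cite{NS20}, we leave open which of the
resulting equivalences between problems survive when the total memory is nearly linear.

\end{document}
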